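# Exchanging Heads, Head Dimension and Sequence Length in Transformers: An Exact Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of an attention layer is set by its number of heads $H$, its head dimension $d$, and the number $L$ of key–value pairs that each head reads. We ask when a student of shape $(H',d',L')$ can approximate every teacher layer of shape $(H,d,L)$, uniformly in the vocabulary size and the temperature. The student may use arbitrary embeddings, arbitrary feed forward maps and any depth, provided that it tolerates a small fixed error in its head outputs. (i) With a fixed budget $H'd'=Hd$, this is possible if and only if $d$ divides $d'$ and $L'\ge L^{d'/d}$. For any budget and $L'=L^k$, it is possible if and only if $H\le H'\min\{k,\lfloor d'/d\rfloor\}$. (ii) Every shape that succeeds, other than the teacher's own, has a strictly larger key cache. We also find the exact number of heads needed to shorten the cache in two regimes, and all one-layer allocations that compute a given Boolean rule of query–key comparisons. The lower bounds come from a rigidity theorem: on suitable subsets of a large vocabulary, learned attention scores of bounded rank are, up to scaling, polynomials in the teacher's scores.

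## 1 Introduction

A Transformer layer [1] divides its model dimension $D$ among $H$ heads of dimension $d=D/H$. Yu et al. [2] posed two problems about this division. (i) How should a fixed budget be allocated between the number of heads and their dimension? (ii) Can the budget be reduced without losing performance? They gave an error upper bound for convolution targets, and a perturbation bound for truncating heads with bounded logits.

Upper bounds cannot show that an allocation is necessary. Lower bounds are known for particular tasks [3–7], but they usually fix the embedding, restrict the readout, or treat one resource at a time. Learned embeddings are a serious obstacle. Once a student may assign any vectors to its tokens, its scores need have no visible relation to the geometry of the task.

We remove this obstacle and obtain exact conditions. Our contributions are as follows.

- For problem (i), we determine which allocations of a fixed budget can replace which others (Theorem 3.1, Corollary 3.2). For Boolean rules of query–key comparisons, we determine every one-layer allocation that works (Theorem 3.4).
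- For problem (ii), we find the price in heads of a shorter cache, and show that no change of shape reduces the cache (Theorem 4.1, Corollary 4.2).
- We prove a structure theorem for arbitrary matrices of bounded rank (Theorem 3.3), which reduces all these questions to algebra.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\sigma^T=\prod_{h\in T}\sigma_h$ for a sign vector $\sigma$. A *kernel* is a real function on a product set, and its rank is its rank as a matrix. Convergence of compact sets is in Hausdorff distance. Measure means Lebesgue measure unless another is named.

## 2 Preliminaries

**Input.** An input is a query $x\in X$ and a context $y\in Y$, where $X,Y$ are finite sets. In a causal model, $x$ is the current token with its position, and $y$ is the whole prefix.

**Attention head.** A head of dimension $d$ with $L\ge2$ slots outputs
$$
\sum_{i}\operatorname{softmax}_i(Z)\,v_i(y),\qquad Z_i=\langle q(x),k_i(y)\rangle+\beta_i(x)+\gamma_i(y).
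$$
Here $q,k_i\in\mathbb R^d$, $\beta_i,\gamma_i\in\mathbb R$ and $v_i\in[-1,1]^{d_v}$ are arbitrary functions of their arguments. The term $\beta$ generalizes an additive positional encoding, and $\gamma$ is a key bias as in [8]. Heads without biases are discussed in Remark 4.3. Each key and value may depend on the entire context, so any preprocessing or cache compression is allowed.

**Teacher.** A teacher of shape $(H,d,L)$, with $H,d\ge1$, outputs the concatenation of $H$ such heads.

**Student.** A student of shape $(H',d',L')$ evaluates $H'$ heads in turn. It receives each head output with an adversarial error of at most $\eta$ in every coordinate. The query and the biases $\beta$ of each head, and the final output, are arbitrary functions of $x$ and of the outputs received so far. Thus $H'$ counts heads over all layers. The student has *one layer* if its queries and biases depend on $x$ only.

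**Definition 2.1.** The shape $(H',d',L')$ *simulates* $(H,d,L)$ if, for every $\varepsilon>0$ and teacher value width, there are a student value width and a tolerance $\eta>0$ with the following property. For all finite $X,Y$ and every teacher, some student is within $\varepsilon$ of the teacher in every coordinate, for all inputs and all admissible errors.

A one-layer student with a uniformly Lipschitz readout has such a tolerance automatically. Some condition of this kind is needed. With $\eta=0$, one value coordinate could encode $y$, and the readout could do the rest.

**Retrieval scores.** Our hard teachers use the following scores. Fix dimensions $d_1,\dots,d_H\ge1$. Let $\nu=(h,i)$ range over $[H]\times[L-1]$, and put $N=H(L-1)$. A query is $x=(a,s)$ and a context is $y=(b,z)$, where $a_h,b_{h,i}\in\mathbb R^{d_h}$ and $s,z\in\mathbb R^N$. Define
$$
(a*b)_{h,i}=\langle a_h,b_{h,i}\rangle,\qquad t(x,y)=s-z-a*b\in\mathbb R^N .
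$$
With $t_{h,0}=0$, the numbers $t_{h,0},\dots,t_{h,L-1}$ are the logits of a head of dimension $d_h$. Its *winner* is the slot with the largest logit. The linear forms $t_{h,i}-t_{h,i'}$ with $i>i'$ are the *tie forms*. We write $\mathbb X,\mathbb Y$ for the queries and contexts with integer coordinates.

## 3 Reallocating a Fixed Budget

This section treats problem (i). Proofs are in Appendices C and D.

### 3.1 The exchange law

**Theorem 3.1.** If $(H',d',L')$ simulates $(H,d,L)$, then
$$
H\le H'\lfloor d'/d\rfloor, \tag{1}
$$
$$
L^H\le (L')^{H'}. \tag{2}
$$
For $L'=L^k$ with $k$ a positive integer, simulation holds if and only if
$$
H\le H'\min\{k,\lfloor d'/d\rfloor\},
$$
and a one-layer student then suffices.

For other $L'\ge L$, the theorem determines the least $H'$ within a factor of two. At a fixed budget it is exact for every $L'$.

**Corollary 3.2 (Fixed budget).** Suppose $H'd'=Hd$. Then $(H',d',L')$ simulates $(H,d,L)$ if and only if $d$ divides $d'$ and $L'\ge L^{d'/d}$. In particular, at equal sequence length no allocation simulates a different one.

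**Example I.** Take a teacher with 8 heads of dimension 64 and length $L$. No number of heads of dimension 63 simulates it, at any length or depth. With dimension 127, eight heads are still needed. Four heads of dimension 128 suffice exactly when $L'\ge L^2$.

### 3.2 Rigidity of learned scores

The lower bounds rest on the next theorem. It assumes no continuity, margin or norm bound.

**Theorem 3.3 (Polynomial rigidity).** Let $X_n,Y_n$ be finite sets converging to the cubes $\{\|x\|_\infty\le1\}$ and $\{\|y\|_\infty\le1\}$. Let $K_n^1,\dots,K_n^M$ be nowhere zero kernels on $X_n\times Y_n$ of rank at most $R$. Along a subsequence, there are maps $\xi_n:\mathbb X\to X_n$ and $\zeta_n:\mathbb Y\to Y_n$, numbers $\tau_n>0$, positive functions $u_n^j,\tilde u_n^j$, and nonzero homogeneous polynomials $p_j$, such that for all $j$ and all $(x,y)\in\mathbb X\times\mathbb Y$,
$$
\frac{t(\xi_nx,\zeta_ny)}{\tau_n}\to t(x,y),\qquad
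u_n^j(x)\,\tilde u_n^j(y)\,K_n^j(\xi_nx,\zeta_ny)\to p_j(t(x,y)).
$$

The proof has three steps.

1. We find subsets and scalings on which the kernels converge to almost everywhere nonzero limits, in a region that reaches the set $t=0$.
2. We magnify a typical point of that set. There each limit depends, to leading order, on $t$ alone.
3. Finite rank forces this dependence to be polynomial.

### 3.3 Optimal allocation for a given task

Let $L=2$, so that $t=(t_1,\dots,t_H)$, and let $f:\{\pm1\}^H\to\mathbb R$. A student architecture *computes $f$* if, for some fixed value width and tolerance, it can output $f(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_H)$ on every finite $X\times Y$ where no $t_h$ vanishes.

**Theorem 3.4.** Consider students whose heads have two slots.

(a) One layer of heads with dimensions $d'_1,\dots,d'_{H'}$ computes $f$ if and only if there are $T_1,\dots,T_{H'}\subseteq[H]$ such that $f(\sigma)$ is a function of $(\sigma^{T_1},\dots,\sigma^{T_{H'}})$ and
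$$
\prod_{h\in T_j}(d_h+2)\le d_j'+2\qquad\text{for every }j .
$$

(b) Allow any fixed head dimension. The least number of heads in one layer is the Fourier dimension of $f$, that is, the dimension of the $\mathbb F_2$-span of its Fourier support. At unrestricted depth, it is the least depth of a parity decision tree for $f$.

**Example II.** Let all $d_h=d$. In one layer, the parity of the $H$ comparisons can be computed by any number $H'$ of heads of equal dimension, and the least such dimension is exactly $(d+2)^{\lceil H/H'\rceil}-2$. Their conjunction needs $H$ heads, whatever the dimension and depth.

## 4 Reducing the Budget

We turn to problem (ii). By (1), neither $d$ nor $Hd$ can be reduced. The length can be reduced, at a price.

**Theorem 4.1.** If $(H',d',L')$ simulates $(H,d,L)$, then
$$
H(L-1)\le H'(L'-1), \tag{3}
$$
$$
HL(L-1)\le H'L'(L'-1)\qquad\text{whenever } d'\le 2d. \tag{4}
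$$
Both bounds are exact thresholds.

(a) If $L'-1$ divides $L-1$ and $d'\ge L(d+1)$, then (3) is sufficient.

(b) Suppose $d\le d'\le2d$, and some family of $L'$-subsets of $[L]$ covers every pair exactly once. Then (4) is sufficient.

The family in (b) always exists for $L'=2$. For fixed $L'$, it exists for all large $L$ with $(L'-1)\mid(L-1)$ and $L'(L'-1)\mid L(L-1)$ [9]. So at unchanged head dimension, the price of a shorter cache is quadratic.

**Corollary 4.2 (No universal cache compression).** If $(H',d',L')$ simulates $(H,d,L)$, then $H'd'L'\ge HdL$, with equality only when the two shapes coincide.

*Proof.* By (1), $d'\ge d$ and $H'd'\ge Hd$. By (3), $H'(L'-1)d'\ge H(L-1)d$. Add the last two inequalities. Equality forces $d'=d$, then $H'=H$, then $L'=L$. ∎

This is consistent with the compression bound in [2], which assumes bounded logits. It shows that some assumption on the teacher is indispensable, even for nonlinear compression.

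**Remark 4.3 (Heads without biases).** Suppose both models have $\beta=\gamma=0$. For $d\ge3$, the proof of (1) gives $H\le H'\lfloor(d'-1)/(d-1)\rfloor$, so again $d'\ge d$. Inequalities (2) and (3) hold when $d>L$.

## 5 Conclusion and Limitations

Heads, head dimension and sequence length obey exact exchange rules, even when embeddings are free. Merging heads adds their dimensions and multiplies their lengths. A head cannot be split into narrower ones.

The results concern worst-case error, uniformly over vocabularies and temperatures. The hard teachers have sharp attention, and the compactness argument gives no explicit vocabulary size at which a deficient student fails. The student's value width and tolerance must not depend on that size. Outside the stated regimes we have necessary conditions but no exact threshold. We do not study training and report no experiments.

# Appendix

## A Related Works

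**Head dimension.** Amsel et al. [3] prove that one layer needs many low-rank heads for nearest-neighbor search, when keys are linear projections of the input. Sanford et al. [4] bound the size of a layer at finite precision through communication complexity. We allow arbitrary embeddings and real logits.

**Number of heads.** Head-count separations are known for retrieval from long sequences [5] and for parity with linear or polynomial readouts [6, 7]. Our readout is arbitrary, and the thresholds involve the head count and dimension jointly.

**Cache size.** The closest work to (2) is by Usami et al. [10]. They show that fusing heads into one softmax with affine logits can require exponentially many key–value pairs. Theorem 3.1 allows several student heads, depth and nonlinear queries. Haverbeck et al. [11] study the minimax risk of compressing a cache.

**Sign-rank.** Questions about a single two-slot head are closely related to sign-rank. Its growth under intersection, in growing dimension, was shown in [12, 13]. Hatami et al. [14] explain why the classical methods give only constant bounds for matrices with large monochromatic rectangles, which include ours. Exact thresholds for several heads need the joint structure in Theorem 3.3.

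**Borrowed ideas.** Normalizing by a change of basis and scalings is in the spirit of Forster [15]. Reading signs from a dominant monomial is a classical device, related to [16] and to fans in real algebraic geometry [17]. The construction for Theorem 4.1(a) adapts online softmax [18].

## B Lemmas Used in Proofs

**Lemma B.1 (Gaussian mixing).** Let $E$ be a bounded set of vectors $a$ with positive measure, and let $\mu=\mathcal N(y_0,\delta^2I)$ on contexts. Let $P_a$ be conditional expectation given $z+a*b$, and let $P$ be the average of $P_a$ over $E$. There is $\rho<1$ such that, for every Borel set $D$,
$$
\langle 1_D,P1_D\rangle\le\rho\,\mu(D)+(1-\rho)\mu(D)^2 .
$$
Also $\sup_{\mu(D)\le\theta}\langle1_D,P1_D\rangle=o(\theta)$ as $\theta\to0$. Both bounds are independent of $y_0$ and $\delta$.

*Proof.* Since $z+a*b$ is linear in $y$, we may take $\mu$ standard. Let $\Pi_a$ be the orthogonal projection onto the row space of this linear map. On the Hermite space of degree $k$, the operator $P_a$ acts as $\Pi_a^{\otimes k}$ on symmetric tensors [19, Chapter 4].

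If $a_h\ne a'_h$ for all $h$, the two row spaces intersect trivially, so $\|\Pi_a\Pi_{a'}\|<1$. This holds for almost every pair. As $P$ is self-adjoint, its norm in degree $k$ is at most $\rho_k=(\mathbb E_{a,a'}\|\Pi_a\Pi_{a'}\|^k)^{1/2}$. Here $\rho_1<1$ and $\rho_k\downarrow0$. This gives the first bound with $\rho=\rho_1$.

By Hölder's inequality, each fixed Hermite coefficient of $1_D$ is $O(\mu(D)^{3/4})$. Hence $\langle1_D,P1_D\rangle\le C_k\mu(D)^{3/2}+\rho_k\mu(D)$ for every $k$, which gives the second bound. ∎

Write $f_l\approx g_l$ if, for every $\varepsilon>0$, the measure of $\{|f_l-g_l|>\varepsilon|g_l|\}$ tends to zero. This relation is transitive. It is preserved by composition with measure-preserving maps, which may depend on $l$.

**Lemma B.2 (Relative continuity).** Let $V$ be a finite-dimensional space of bounded measurable functions on $\mathbb R^m$ with bounded support. If $f_l\in V$ and $c_l\to0$, then $f_l(\cdot+c_l)\approx f_l$.

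*Proof.* Induct on the dimension of $V$ modulo null functions. Null $f_l$ are trivial, and it suffices to find a good subsequence of each subsequence. So we may rescale and assume $f_l\to g\ne0$ in $L^1$. Then also $f_l(\cdot+c_l)\to g$ in $L^1$, which settles the set $\{g\ne0\}$.

Let $S=\{g=0\}$. The set of $a\in S$ with $a+c_l\notin S$ has measure tending to zero. On the rest of $S$, apply the induction hypothesis to $1_SV$, which has smaller dimension. ∎

**Lemma B.3 (Dimension count).** Let $\varphi_n:\mathbb Z^m\to\mathbb R^w$. Suppose that each of $J$ linearly independent linear forms $\ell_i$ on $\mathbb Z^m$ is a pointwise limit of ratios $f_{n,i}(\varphi_n)/g_{n,i}(\varphi_n)$, where $f_{n,i},g_{n,i}$ are linear functionals. Then $J\le w-1$.

*Proof.* Suppose $J\ge w$, and choose $e$ with $(e+1)^J>(Je+1)^{w-1}$. If $Q$ has degree at most $e$ in each of $J$ variables, then $Q\big((f_{n,i}/g_{n,i})_i\big)\prod_i g_{n,i}^e$ is a form of degree $Je$ in $w$ variables. By counting dimensions, this form vanishes for some $Q_n$ with unit coefficient vector. A limit point $Q\ne0$ satisfies $Q(\ell_1,\dots,\ell_J)=0$ on $\mathbb Z^m$, which contradicts independence. ∎

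**Lemma B.4 (Linear factors).** If a linear form $\ell$ divides a nonzero homogeneous polynomial $p$, then $1$ and $\ell$ are linear combinations of integer translates of $p$.

*Proof.* By Taylor's formula, the translates span the space of all partial derivatives of $p$. This space contains $1$. Let $e=\deg p$, and let $c$ be annihilated by all the linear forms that are derivatives of order $e-1$. Then $\partial_cp=0$. Since $p$ vanishes on $\ker\ell$ but not identically, $\ell(c)=0$. So $\ell$ lies in the span of those forms. ∎

## C Proof of Theorem 3.3

We pass to subsequences without relabeling.

### C.1 Normalization

For $y=(b,z)$, put $y[a]=(a,z+a*b)$. These are the queries with $t(x,y)=0$. Say that $y$ *meets* a Borel set $A$ if $\{a:y[a]\in A\}$ has positive measure. Call $(A,B)$ *linked* if the $y\in B$ that meet $A$ have positive measure. The two cubes are linked. By Fubini's theorem, the contexts that meet a given null set form a null set.

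Write $(X_n,F_n)\to(A,F)$ if $A$ is compact, $F$ is continuous on $A$, and the graphs of $F_n$ on $X_n$ converge to the graph of $F$. Then $F_n(x_n)\to F(x)$ whenever $x_n\in X_n$ and $x_n\to x$.

Let $f_n:X_n\to\mathbb R^m\setminus\{0\}$. A *sheet* of $(f_n)$ with *span* $U$ is a limit $(X_n',f_n/|f_n|)\to(A',F)$ such that:

- $X'_n\subseteq X_n$, and $A'$ has positive measure;
- $F(A')\subseteq U$, and $F^{-1}(U')$ is null for every proper subspace $U'$ of $U$.

Sheets are obtained as follows. Suppose $X_n\to A$. Along a subsequence, the graphs of $f_n/|f_n|$ converge to a compact set $G$. Take any Borel selection $F(x)\in G(x)$. Every subset of $A$ of positive measure contains the domain of a sheet with this $F$. To see this, choose $U$ of least dimension whose preimage in the subset has positive measure. By Lusin's theorem, choose a compact $A'$ of positive measure in that preimage, with $F$ continuous on it. For $X_n'$, keep the points whose graph point is within $\epsilon_n$ of the graph of $F|_{A'}$, where $\epsilon_n$ is the Hausdorff distance from the $n$-th graph to $G$. By exhaustion, each selection yields countably many disjoint sheets covering almost all of any given Borel subset of $A$.

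**Proposition C.1.** Let $X_n\to A$ and $Y_n\to B$, with $(A,B)$ linked. Let $K_n=\langle\varphi_n(x),\psi_n(y)\rangle$ be nowhere zero, with factors in $\mathbb R^R$. Assume that the values of $\varphi_n$ at any $R$ distinct points are independent, and that its first coordinate never vanishes.

Along a subsequence, there are positive $u_n,\tilde u_n$, a factorization $u_n\tilde u_nK_n=\langle F_n,\tilde F_n\rangle$ in $\mathbb R^R$, and subsets with $(X_n',F_n)\to(A',F)$ and $(Y_n',\tilde F_n)\to(B',\tilde F)$. Moreover, $(A',B')$ is linked and $\langle F,\tilde F\rangle\neq0$ almost everywhere on $A'\times B'$.

*Proof.* We prove the following claim by induction on $m\le R$.

> There are maps $f_n$, whose coordinates form a basis for the span of the first $m$ coordinates of $\varphi_n$, and sheets $(A_i,F^i)$, $i\in[r]$, with spans satisfying $U_1+\dots+U_r=\mathbb R^m$, such that the $y\in B$ meeting every $A_i$ have positive measure.

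For $m=1$, cover almost all of $A$ by countably many sheets. One of them is linked with $B$. Now assume the claim for some $m<R$.

**Step 1: localization.** Choose a density point $y_0$ of $B$ that meets every $A_i$. Put $E_i=\{a:y_0[a]\in A_i\}$. By the theorems of Lebesgue and Fubini, we may also assume that, for almost every $a\in E_i$, the point $y_0[a]$ is a density point of the slice of $A_i$ above $a$.

Let $\mu=\mathcal N(y_0,\delta^2I)$, and let $\mu_i$ be the law of $y[a]$ when $y\sim\mu$ and $a$ is uniform on $E_i$. As $\delta\to0$, both $\mu(B)$ and $\mu_i(A_i)$ tend to $1$. We take $\theta>0$ small, depending only on $E_1,\dots,E_r$, as required in Step 5. We then fix $\delta$ so that all these measures are at least $1-\theta/4$.

**Step 2: a best approximation.** Let $X_{n,i}$ be the finite sets of sheet $i$, and let $\pi_{n,i}:A_i\to X_{n,i}$ be a nearest-point map. Let $g_n$ be coordinate $m+1$ of $\varphi_n$. For $c\in\mathbb R^m$, let $e_n(c)$ be the least $\varepsilon$ such that
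$$
\mu_i\Big\{x\in A_i:\ \frac{|g_n-\langle c,f_n\rangle|}{|f_n|}(\pi_{n,i}x)\le\varepsilon\Big\}\ge1-\theta\qquad\text{for all }i.
$$
Put $\varepsilon_n=\inf_ce_n(c)$. The fibres of $\pi_{n,1}$ shrink uniformly, so for large $n$ any such set involves at least $R$ points of $X_n$. Independence at these points gives a positive lower bound uniform in $c$. Hence $\varepsilon_n>0$.

Choose $c_n$ with $e_n(c_n)\le2\varepsilon_n$, and set
$$
h_n=\frac{g_n-\langle c_n,f_n\rangle}{\varepsilon_n|f_n|},\qquad f_n^+=(f_n,\ |f_n|h_n).
$$
We show that $f_n^+$ satisfies the claim for $m+1$.

**Step 3: new sheets.** We may assume that the graphs of $h_n$ on $X_{n,i}$ converge to $G_i\subseteq A_i\times[-\infty,\infty]$. Let $A_i^0$ be the set where $G_i(x)$ contains a finite number. By the reverse Fatou lemma, $\mu_i(A_i^0)\ge1-\theta$.

Take three Borel selections $h$ of each $G_i$: the minimum, the maximum, and one of least modulus. Each gives a limiting direction $(F^i,h)/\sqrt{1+h^2}$ of $f_n^+$, read as $(0,\pm1)$ when $h$ is infinite. For each selection, cover almost all of $A_i^0$ and of $A_i\setminus A_i^0$ by disjoint sheets of $(f_n^+)$.

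Let $U(y)$ be the sum of the spans of all new sheets met by $y$. It is a finite sum from a countable family. If $U(y)=\mathbb R^{m+1}$ on a subset of $B$ of positive measure, the claim follows. Suppose otherwise.

Call $y$ *good* if $y\in B$, $U(y)\ne\mathbb R^{m+1}$, $y$ meets every $A_i^0$, and $y$ meets none of the uncovered null sets. The contexts that do not meet $A_i^0$ have $\mu$-measure at most $1-\mu_i(A_i^0)$. So the bad contexts have $\mu$-measure at most $(r+1)\theta$.

The span of a least-modulus sheet in $A_i^0$ projects onto $U_i$, because $F^i$ spans $U_i$ on every set of positive measure. For good $y$, therefore, $U(y)$ projects onto $\mathbb R^m$. Being proper, it is the graph of a linear functional $\lambda_y$. For almost every $a$ with $y[a]\in A_i$, the context $y$ meets the three sheets containing $y[a]$. For such $a$ we conclude:

- (α) $G_i(y[a])$ is the single point $\lambda_y(F^i(y[a]))$.
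- (β) The graph of $\lambda_y|_{U_i}$ is the span of the least-modulus sheet containing $y[a]$. In particular, it depends only on $y[a]$.

**Step 4: the functional is nearly constant.** Put $\lambda_y=0$ for bad $y$. Draw $a$ uniformly from $E_i$, and draw $y,y'\sim\mu$ conditionally independently given $y[a]=y'[a]$. By (β), the functionals $\lambda_y$ and $\lambda_{y'}$ agree on $U_i$ with probability at least $1-(2r+3)\theta$.

Apply Lemma B.1, with $E=E_i$, to the countably many level sets of $\lambda_y|_{U_i}$. The same probability is at most $\rho+(1-\rho)\mu(D^*)$, where $D^*$ is the largest level set. Thus $\mu(D^*)\ge1-O(\theta)$. The $U_i$ span $\mathbb R^m$. So there are a functional $\lambda$ and a set $D$ with $\mu(D)\le C\theta$, such that every $y\notin D$ is good and has $\lambda_y=\lambda$. Here $C$ depends only on $E_1,\dots,E_r$.

**Step 5: a better approximation.** Let $W_i=\{x\in A_i:G_i(x)\ne\{\lambda(F^i(x))\}\}$. By (α), we have $1_{W_i}(y[a])\le1_D(y)$ for almost every $(a,y)$. Conditioning gives $1_{W_i}(y[a])\le P_a1_D(y)$. Square and integrate. By Lemma B.1, if $\theta$ was chosen small enough,
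$$
\mu_i(W_i)\le\langle1_D,P1_D\rangle\le\theta/4 .
$$
So $\mu_i(A_i\setminus W_i)\ge1-\theta/2$. On that set, $(h_n-\lambda(f_n/|f_n|))\circ\pi_{n,i}\to0$ pointwise. Identifying $\lambda$ with a vector, we get $e_n(c_n+\varepsilon_n\lambda)\le\varepsilon_n/2$ for large $n$. This contradicts the definition of $\varepsilon_n$ and completes the induction.

**Conclusion.** At $m=R$, write $K_n=\langle f_n,\tilde f_n\rangle$. Cover almost all of $B$ by sheets of $(\tilde f_n)$. One of them, $(B',\tilde F)$, is linked with every $A_i$. Its span is nonzero, so it is not orthogonal to some $U_i$. Then $\tilde F(y)\notin U_i^\perp$ for almost every $y\in B'$. For each such $y$, we have $\langle F^i(x),\tilde F(y)\rangle\ne0$ for almost every $x\in A_i$. Take $A'=A_i$, $u_n=1/|f_n|$ and $\tilde u_n=1/|\tilde f_n|$. ∎

Return to Theorem 3.3. A small perturbation of the factors ensures the independence and nonvanishing hypotheses, and changes each entry by a factor $1+O(1/n)$. Apply Proposition C.1 to the $M$ kernels in turn. Earlier limits persist on subsets. We obtain one linked pair $(A,B)$ and kernels $\bar K^j=\langle F^j,\tilde F^j\rangle$, nonzero almost everywhere on $A\times B$.

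For any maps $\mathbb X\to A$ and $\mathbb Y\to B$, the pullbacks of $t$ and $\bar K^j$ are pointwise limits of pullbacks of $t$ and of the scaled $K_n^j$. The lattices are countable, so by a diagonal argument it suffices to prove the conclusion for the fixed kernels $\bar K^j$. Extend their factors by zero.

### C.2 Magnification

For $\omega=(a,b,s)$ and $t\in\mathbb R^N$, put
$$
k^j(\omega,t)=\bar K^j\big((a,s),(b,s-a*b-t)\big).
$$
Consider the measure-preserving maps
$$
S_{a'}\omega=(a+a',b,s+a'*b),\qquad T_{b'}\omega=(a,b+b',s).
$$
Let $t_l$ be bounded and let $a_l',b_l'\to0$. We claim that
$$
k^j(S_{a_l'}\omega,t_l)\approx k^j(\omega,t_l),\qquad k^j(T_{b_l'}\omega,t_l)\approx k^j(\omega,t_l). \tag{5}
$$
For the first relation, fix $y=(b,s-a*b)$, which $S_{a'}$ preserves. As a function of $a$, the kernel lies in the span of the coordinates of $F^j(y[a])$. This space does not depend on $l$. Apply Lemma B.2, and then dominated convergence over the bounded set of relevant $y$. For the second relation, fix $a$ and $s'=s-t_l$, and use the coordinates of $b\mapsto\tilde F^j(b,s'-a*b)$ in the same way.

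The commutator $S_{-a'}T_{-b'}S_{a'}T_{b'}$ translates $s$ by $a'*b'$. Every $c\in\mathbb R^N$ equals $a'*b'$ for some $a',b'$ of size $O(|c|^{1/2})$. So (5) also holds for small translations of $s$, and for compositions of a bounded number of these maps.

Take $\delta_l\to0$. Choose $c_l\in\mathbb R^N$ with $|c_l|\le\delta_l^3$ so that, for every $t\in\mathbb Z^N$, all $\bar K^j$ are nonzero on almost every pair in $A\times B$ with score $\delta_l^2t+c_l$. Almost every $c_l$ works, by Fubini's theorem. For $\omega=(a_0,b_0,s_0)$ and $z_0=s_0-a_0*b_0$, define
$$
\xi_l(a,s)=(a_0+\delta_la,\ s_0+\delta_l\,a*b_0+\delta_l^2s),
$$
$$
\zeta_l(b,z)=(b_0+\delta_lb,\ z_0-\delta_l\,a_0*b+\delta_l^2z-c_l).
$$
Expanding gives $t(\xi_lx,\zeta_ly)=\delta_l^2t(x,y)+c_l$. The $\omega$-coordinates of this pair arise from $\omega$ by applying $S_{\delta_la}$, a small translation of $s$, and $T_{\delta_lb}$. Hence, as functions of $\omega$,
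$$
\bar K^j(\xi_lx,\zeta_ly)\approx\kappa_l^j(t(x,y)),\qquad\text{where }\kappa^j_l(t)=k^j(\omega,\delta_l^2t+c_l).
$$
The set of $\omega$ with $(a_0,s_0)\in A$ and $(b_0,z_0)\in B$ has positive measure, since $(A,B)$ is linked. By continuity of translation in $L^1$, the part of it where $\xi_lx\notin A$ or $\zeta_ly\notin B$ has measure tending to zero.

By a diagonal subsequence and the Borel–Cantelli lemma, one $\omega$ therefore gives an *admissible sequence*, with $\tau_l=\delta_l^2$. This means that for every $j$ and every lattice pair $(x,y)$, we eventually have $\xi_lx\in A$, $\zeta_ly\in B$ and $\kappa_l^j(t(x,y))\ne0$, and
$$
\frac{t(\xi_lx,\zeta_ly)}{\tau_l}\to t(x,y),\qquad\frac{\bar K^j(\xi_lx,\zeta_ly)}{\kappa_l^j(t(x,y))}\to1 . \tag{6}
$$

### C.3 Polynomial limits

Take any admissible sequence, fix $j$, and drop it from the notation. Let $t,c\in\mathbb Z^N$, and choose integer $\hat a,\hat b$ with $\hat a*\hat b=c$. The points $x_i=(i\hat a,\,t+i^2c)$ and $y_{i}=(2i\hat b,\,-i^2c)$, for $0\le i\le R$, satisfy
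$$
t(x_i,y_{i'})=t+(i-i')^2c .
$$
The corresponding matrix of values of $\bar K$ is singular, so it is not strictly diagonally dominant. By (6), for large $l$,
$$
|\kappa_l(t)|\le2R\max_{m\in[R]}|\kappa_l(t+m^2c)| .
$$
If $\|t\|_\infty\ge R^4$, take $c$ to be a nearest integer vector to $-t/R^2$. Then $\|t+m^2c\|_\infty\le(1-\frac1{2R^2})\|t\|_\infty$ for all $m\in[R]$. Put $M_l=\max_{\|t\|_\infty\le R^4}|\kappa_l(t)|$. Iteration gives
$$
\limsup_l|\kappa_l(t)|/M_l\le C(1+\|t\|_\infty)^C .
$$
Along a subsequence, $\kappa_l/M_l$ thus converges pointwise to a nonzero function $\kappa$ of polynomial growth.

The kernel $\kappa(s-z)$ has rank at most $R$, so the translates of $\kappa$ span a finite-dimensional space. Decompose its complexification into joint generalized eigenspaces of the shifts. This gives
$$
\kappa(t)=\sum_\chi\chi(t)Q_\chi(t),
$$
with finitely many distinct characters $\chi:\mathbb Z^N\to\mathbb C^*$ and nonzero polynomials $Q_\chi$. Each $\chi$ belongs to the space. It therefore has polynomial growth, and $|\chi|=1$.

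Let $e$ be the largest degree, and let $Q_\chi^e$ be the homogeneous part of that degree. By independence of characters, there is $t_0$ with $p=\sum_\chi\chi(t_0)Q_\chi^e\ne0$. By Dirichlet's approximation theorem, there are integers $\Lambda\to\infty$ such that $\chi^\Lambda\to1$ pointwise for every $\chi$. Along them,
$$
\kappa(t_0+\Lambda t)/\Lambda^e\to p(t).
$$
Compose $\xi_l$ with $(a,s)\mapsto(a,t_0+\Lambda s)$, and $\zeta_l$ with $y\mapsto\Lambda y$. Replace $\tau_l$ by $\Lambda\tau_l$, and let $l$ grow sufficiently fast with $\Lambda$. This is a new admissible sequence, along which positive multiples of $\kappa_l$ converge to $p$.

A homogeneous limit $p'$ already obtained for another kernel survives, because $p'(t_0+\Lambda t)/\Lambda^{\deg p'}\to p'(t)$. Treating $j=1,\dots,M$ in turn proves Theorem 3.3. ∎

## D Proofs for Sections 3 and 4

### D.1 From students to decision trees

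Choose finite sets $X_n,Y_n$ converging to the cubes, such that no tie form vanishes on $X_n\times Y_n$. Let $W(t)$ be a function of the $H$ winners. Suppose that for each $n$ there is a student whose output determines $W$. Its shape, value width and tolerance $\eta$ do not depend on $n$.

A simulation provides such students with $W$ equal to the whole tuple of winners. Indeed, give the teacher one-hot values, scale its logits until its output is within $1/8$ of one-hot, and take $\varepsilon=1/4$.

Fix a finite $\eta/8$-net $\Gamma$ of the value cube. A *node* is a pair $(j,g)$, where $j\in[H']$ and $g\in\Gamma^{j-1}$ is a history of received outputs. Each node has logits $Z_i(x,y)$. Fix thresholds $\Theta=\{m\theta:m\in\mathbb Z,\ |m|\le I\}$, with $\theta$ small and $I\theta$ large. Perturb the biases so that no logit difference lies in $\Theta$, changing head outputs by at most $\eta/8$.

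Apply Theorem 3.3 to two finite lists of kernels:

- the kernels $Z_i-Z_{i'}-c$, for every node, $i<i'$ and $c\in\Theta$, which have rank at most $d'+2$;
- for every head, slot and point of $\Gamma$, the $\pm1$ function of $y$ recording whether that point is the first nearest net point to the value.

Write $p_{j,g,ii'}$ for the polynomial with $c=0$, and put $p_{j,g,i'i}=-p_{j,g,ii'}$. Call $t\in\mathbb Z^N$ *generic* if no limit polynomial and no tie form vanishes at $t$. At a lattice pair with generic score, each kernel eventually has the sign of its polynomial. So each node has a unique winner at $t$: the slot $i$ with $p_{j,g,ii'}(t)>0$ for all $i'\ne i$.

**Proposition D.1.** On generic $t$, the function $W$ is computed by a decision tree of depth $H'$, whose $j$-th step asks for the winner of some node $(j,g)$.

*Proof.* We show that a soft head reveals only its winner.

The kernels in the second list have rank one. A nonconstant polynomial has two independent translates, so their limit polynomials are constant. Hence the values at any two contexts $\zeta_ny,\zeta_ny'$ are eventually within $\eta/4$.

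Fix a logit difference $K$. The thresholds cut $\mathbb R$ into cells, and a generic $t$ determines the cell in which $K$ eventually lies. Suppose that the cell of $t$ is bounded, and that the cell of another generic $t'$ is neither equal nor adjacent to it. Some threshold $c$ separates the two cells and has distance at least $\theta$ from the first. The polynomial of $K-c$ changes sign, so it has degree $e\ge1$.

For an integer $m\ge1$, consider the queries $(0,t)$ and $(0,(m+1)t)$, and the contexts $(0,0)$ and $(0,-mt)$. All four scores are positive multiples of $t$. By homogeneity, eventually $\theta\le|K-c|\le2I\theta$ at all four pairs. The cross-ratio of these four entries is therefore at least $(2I)^{-2}$. But cross-ratios are unaffected by row and column scalings, so it converges to $\big((2m+1)/(m+1)^2\big)^e$. For large $m$, this is a contradiction.

Thus, over generic scores, either $K$ stays in an interval of length $3\theta$, or always $|K|\ge(I-2)\theta$. If two generic scores have the same winner $i$ at a node, the numbers $e^{Z_{i'}-Z_i}\in(0,1]$ eventually differ by at most $\max\{3\theta,e^{-(I-2)\theta}\}$. For suitable $\theta$ and $I$, the two weight vectors are then within $\eta/8$ in $\ell_1$. The two head outputs are within $3\eta/8$.

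Represent $t$ by the query $\xi_n(0,0)$ and the context $\zeta_n(0,-t)$. Pass to a subsequence on which every node output converges for every generic $t$. For each node and each winner that occurs, choose a net point within $\eta/8$ of one corresponding limit. Reporting this point is eventually an admissible error for each generic $t$ with that winner.

These reports define the tree. Two scores reaching the same leaf give the student the same query and the same reports. They therefore have the same value of $W$. ∎

**Leading monomials.** Order the $N$ coordinates lexicographically by $(h,i)$, and number them $1,\dots,N$. Let $E\ge2$ exceed all degrees, and put $\lambda_\nu=\Lambda^{E^{N-\nu}}$. For a large integer $\Lambda$, all the points $\lambda\sigma=(\lambda_\nu\sigma_\nu)_\nu$ with $\sigma\in\{\pm1\}^N$ are generic. At these points each polynomial has the sign of its lexicographically leading term. So every comparison of two slots is a signed parity $\pm\sigma^T$. The winner of teacher head $h$ is the least $i$ with $\sigma_{h,i}=1$, or $0$ if there is none.

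Multiplying $s_\nu,z_\nu,b_\nu$ by $\lambda_\nu$ multiplies $t_\nu$ by $\lambda_\nu$. Letting $\Lambda\to\infty$ and diagonalizing gives the following fact.

(★) For suitable new maps and scalings, the kernels converge simultaneously to the leading terms of their polynomials.

### D.2 The four necessary conditions

Here all $d_h=d$, and $W$ is the tuple of winners.

**Proof of (2).** All $L^H$ tuples occur at generic points, and the tree has at most $(L')^{H'}$ leaves.

**Proof of (3).** Follow the path of $\sigma^*=(-1,\dots,-1)$. Each step imposes $L'-1$ parity constraints on $\sigma$. No other sign vector has all winners equal to $0$. So these parities span $\mathbb F_2^N$, and $N\le H'(L'-1)$.

**Recovering coordinates.** Suppose that scaled kernels $\langle\varphi_n(\xi_nx),\psi_n(\zeta_ny)\rangle$ converge to $p(t)$, and that a tie form $\ell$ of head $h$ divides $p$. Writing $\ell(b)=\sum_\nu\ell_\nu b_\nu$, we have
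$$
\ell(t(x,y))=\ell(s)-\ell(z)-\langle a_h,\ell(b)\rangle .
$$
By Lemma B.4, the functions $1$, $\ell(s)$ and the coordinates of $a_h$ are finite linear combinations of columns $p(t(\cdot,y))$. Each is therefore a limit of $u_n$ times a linear functional of $\varphi_n\circ\xi_n$. Dividing by the approximants of $1$ cancels $u_n$. The same argument applies to rows. Thus:

- (Q) The $d+1$ forms $\ell(s),a_h$ are limits of ratios of linear functionals of $\varphi_n\circ\xi_n$.
- (C) The $d+1$ forms $\ell(z),\ell(b)$ are limits of ratios of linear functionals of $\psi_n\circ\zeta_n$.

**Proof of (1).** Let $G_j$ be the set of $h$ such that $t_{h,1}$ divides a leading term at step $j$ of the path of $\sigma^*$. The parities on this path span $\mathbb F_2^N$, so $\bigcup_jG_j=[H]$.

For each $h\in G_j$, choose one such logit difference at that node. All the chosen kernels factor through one query vector. It consists of $1$, $q(x)$ and $|G_j|$ bias differences, and has dimension $w=1+d'+|G_j|$. By (★), (Q) and Lemma B.3,
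$$
|G_j|(d+1)\le d'+|G_j| .
$$
Hence $|G_j|\le\lfloor d'/d\rfloor$. Summing over $j$ gives (1).

**Proof of (4).** Every tie form divides some $p_{j,g,ii'}$. Otherwise, choose a point of its hyperplane where the two tied slots beat all other slots of their head and no $p_{j,g,ii'}$ vanishes. Nearby rational points on the two sides can be scaled to generic integer points. They reach the same leaf but have different winners, which is impossible.

Assign each tie form to a triple $(j,i,i')$ with $i<i'$ in this way. For a fixed triple and all histories $g$, the logit differences factor through the context vector $(1,\,k_i-k_{i'},\,\gamma_i-\gamma_{i'})\in\mathbb R^{d'+2}$. If two tie forms had the same triple, (C) would give $2(d+1)$ independent forms. Lemma B.3 would then give $d'\ge2d+1$. So for $d'\le2d$ the assignment is injective, and $H\binom L2\le H'\binom{L'}2$.

**Proof of Remark 4.3.** A head of our hard teacher can be written without biases in dimension $d_h+L$, using the query $(s_{h,1},\dots,s_{h,L-1},1,a_h)$. Taking $d_h=1$ gives (2) and (3) when $d>L$. For the other bound, use the two-slot scores with $d_h=d-2$, and repeat slot $0$ to fill the length. The student's query vector now has $w=d'$, so $|G_j|(d-1)\le d'-1$.

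### D.3 Constructions

Unused heads are ignored, and unused slots are suppressed by very negative biases.

**Theorem 3.1.** Merge $m$ teacher heads as follows. Index the slots by $[L]^m$. Concatenate the queries, keys and values, and add the biases. The softmax is then the product of the $m$ teacher distributions, so the output is exactly the concatenation of their outputs. This uses dimension $md$ and $L^m$ slots. Take groups of size at most $\min\{k,\lfloor d'/d\rfloor\}$.

**Corollary 3.2.** If $H'd'=Hd$, then (1) forces $d'/d=H/H'$ to be an integer, and (2) becomes $L'\ge L^{d'/d}$. The merging construction gives the converse.

For Theorem 4.1, treat each teacher head separately. Let each student value contain the indicator of its slot and all $L$ teacher values. It then suffices to recover the teacher's weights with error $O_L(\eta)$.

**Theorem 4.1(a).** Start with one processed slot, and add $L'-1$ new slots with each student head. Let $w$ be the softmax over the processed slots. From its estimate, choose a pivot $i^*$ with $w_{i^*}\ge1/(2L)$.

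Keys lie in $(\mathbb R^{d+1})^L$. A new slot $i$ stores $(k_i,\gamma_i)$ in block $i$. One further slot stores these blocks for all processed slots. The query places $(q,1)$ in block $i^*$ and in the new blocks, and supplies the matching biases. The head thus returns the softmax $w'$ over $i^*$ and the new slots.

The updated weights are proportional to $w_iw'_{i^*}$ for old $i$, and to $w_{i^*}w'_i$ for new $i$. These numbers sum to at least $w_{i^*}\ge1/(2L)$. So each update increases the error by a factor depending only on $L$. The process uses $(L-1)/(L'-1)$ heads.

**Theorem 4.1(b).** Use one head for each subset $S$ in the family. It returns the teacher's weights conditioned on $S$. Let the readout choose any positive probability vector $\tilde w$ whose conditional weights are within $\eta$ of all the reports. The true vector $w$ is one candidate. For distinct $i,i'\in S$,
$$
|w_i\tilde w_{i'}-w_{i'}\tilde w_i|\le|w^S_i\tilde w^S_{i'}-w^S_{i'}\tilde w^S_i|\le4\eta ,
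$$
where the superscript denotes conditioning. Every pair lies in some $S$. Summing over $i'$ gives $|w_i-\tilde w_i|\le4L\eta$. The family has $L(L-1)/(L'(L'-1))$ members. ∎

### D.4 Proof of Theorem 3.4

Write $t_h=\langle(s_h,1,a_h),(1,-z_h,-b_h)\rangle$.

**Part (a).** For nonempty $T$, the product $\prod_{h\in T}t_h$ expands into $\prod_{h\in T}(d_h+2)$ rank-one terms. One depends only on $x$ and one only on $y$. A large multiple of the product is therefore the logit difference of a two-slot head of dimension $\prod_{h\in T}(d_h+2)-2$. This head reports $\sigma^T$, which proves sufficiency.

For necessity, use Proposition D.1 with $W=f\circ\operatorname{sgn}$. In one layer the logits do not depend on the history, so we use one polynomial for each head $j$. Let $t^\alpha$ be its leading monomial, and let $T_j=\{h:\alpha_h\text{ is odd}\}$. Evaluating the tree at $\lambda\sigma$ shows that $f$ is a function of the parities $\sigma^{T_j}$.

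By (★), the kernel $t(x,y)^\alpha$ has rank at most $d'_j+2$. The $\alpha_h$-th tensor powers of the integer vectors $(s_h,1,a_h)$ span all symmetric tensors, and so do those of $(1,-z_h,-b_h)$. Different $h$ use disjoint variables, so ranks multiply. Hence
$$
d_j'+2\ge\prod_h\binom{d_h+1+\alpha_h}{\alpha_h}\ge\prod_{h\in T_j}(d_h+2).
$$

**Part (b).** The function $f$ is determined by a list of parities exactly when their span contains its Fourier support. With (a), this gives the one-layer statement.

At any depth, Proposition D.1, restricted to the points $\lambda\sigma$, gives a parity decision tree for $f$ of depth $H'$. Conversely, let each head store in one key the context factors of all $2^H$ products $\prod_{h\in T}t_h$, and let its other key be zero. Its query selects the parity that the tree asks for next. This evaluates the tree with one head per level, in a dimension independent of $X$ and $Y$. ∎
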